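# The Limits of $n$-Step Options for Minimax Regret Planning in Uncertain Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

An uncertain Markov decision process (UMDP) lists several candidate models, or samples, for one planning problem. Rigter, Lacerda and Hawes bound its minimax regret by a game in which an adversary may change the sample every $n$ steps. We determine how much increasing $n$ can guarantee.

For finite horizons, we characterise exactly which sequences of bounds, and of true regrets of the returned policies, occur as $n$ varies. For history-dependent options, the nonnegative and eventually constant bounds obey only the known inequality between $n$ and its multiples. For the Markov options of the original implementation, even that inequality fails.

For $K$ samples that are $\varepsilon$-similar, with $\varepsilon$ small, costs in $[0,1]$ and horizon $H\ge 4n$, the worst-case regret of the returned policy is $\Theta(\varepsilon H\min\{K,H/n\})$. Planning for any one sample gives $O(\varepsilon H)$.

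Finally, for discounted UMDPs, deciding whether some $n$ makes the bound exact is $\Sigma^0_2$-complete, already with five samples. So is deciding whether any finite-memory policy attains the minimax regret.

## Introduction

A planner that uses a Markov decision process (MDP) rarely knows which model is correct. A sample-based UMDP records this doubt as a finite list of MDPs. The minimax regret objective asks for one policy whose cost is close to optimal in each of them.

Rigter, Lacerda and Hawes (2021), hereafter RLH, made this objective amenable to dynamic programming. They write regret as a sum of local terms, and let an adversary choose a new sample every $n$ steps. The agent responds with $n$-step policies called *options*. The value $R_n$ of this game bounds the regret of the resulting policy, and hence bounds the minimax regret $R_\infty$.

RLH bound the error for $n=1$, prove $R_{kn}\le R_n$ for history-dependent options, and note that the original problem reappears as $n\to\infty$. Their experiments improve from $n=1$ to $n=3$.

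Consider a user who has solved the game for $n=2$. Is $n=3$ at least as good, or $n=4$? Is the policy at least as good as one that ignores the uncertainty? Will some $n$ be exact? We answer these questions in the worst case. Our contributions are:

- An exact description of the bounds and true regrets that finite-horizon UMDPs can produce as $n$ varies. Two deterministic samples realise every possibility (Theorem 1).
- Matching upper and lower bounds on the regret of the returned policy for similar samples, when $n\le H/4$. It can exceed that of planning for one arbitrary sample by a factor of order $\min\{K,H/n\}$ (Theorem 2).
- A proof that finite convergence in discounted UMDPs is $\Sigma^0_2$-complete, and so undecidable even with an oracle for the halting problem. The same holds for the existence of an optimal finite-memory policy (Theorem 3).

## Related Work

Robust dynamic programming optimises worst-case cost under independent uncertainties (Iyengar 2005; Nilim and El Ghaoui 2005). Minimax regret was studied for uncertain rewards by Xu and Mannor (2009), and for sample-based UMDPs by Ahmed et al. (2013). The closest work is RLH, whose Propositions 3 and 5 are the only guarantees we know of for the $n$-step method. Their corrigendum withdraws a claim about independent uncertainties and retains these two propositions.

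Hardness results for regret go back to Xu and Mannor (2009) and Ghavamzadeh, Petrik and Chow (2016). Engelen et al. (2026) classify regret problems for memoryless policies and portfolios, all within PSPACE. Lutz et al. (2026) prove NP-hardness for small policy sets and use a three-step variant of RLH as a baseline.

Sample-based UMDPs are also called multi-environment or multi-model MDPs (Raskin and Sankur 2014; Bordais and Raskin 2026), and memory is known to help in them (Steimle, Kaufman and Denton 2021). Brice et al. (2026) and Bovy et al. (2026) classify finite-horizon threshold problems. These results concern a fixed policy class, whereas ours concern the whole sequence of relaxations. For a different hierarchy, that of Lasserre, Vargas (2024) shows that finite convergence is NP-hard to decide.

We borrow several techniques. Theorem 2 uses the simulation lemma (Kearns and Singh 2002). Theorem 3 uses the prime-power encoding of Minsky (1967). Storing counters in exponentially small probabilities is due to Freivalds (1981) and Condon and Lipton (1989), and underlies undecidability for partially observable MDPs (Madani, Hanks and Condon 2003). Daviaud et al. (2018) test equalities through the convexity of sums of exponentials. $\Sigma^0_2$-complete problems are known for probabilistic automata (Chadha, Sistla and Viswanathan 2011). In our construction the only hidden information is one fixed index with five values.

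## Preliminaries

**Definition 1.** A UMDP has a finite state set $S$, an initial state $s_0$, finite action sets, absorbing cost-free goal states $G$, and $K$ samples $(C_q,T_q)$, $0\le q<K$. Here $C_q(s,a)\in\mathbb R$ is an expected cost and $T_q(s,a,\cdot)$ is a distribution on $S$.

The UMDP has *horizon $H$* if every path from every state enters $G$ within $H$ steps, even when the sample changes along the way. It is *discounted* if every action in every sample enters $G$ with probability at least some $\eta>0$.

All our UMDPs are of one of these two kinds, so they are stochastic shortest path UMDPs in the sense of RLH. Policies observe states and their own actions, but neither the costs nor the sample. Let $V_q^*$ be the optimal cost in sample $q$, and define the *gap*

$$\Delta_q(s,a)=C_q(s,a)+\sum_{s'}T_q(s,a,s')V_q^*(s')-V_q^*(s)\ \ge 0 .$$

By telescoping, the regret $V_q^\pi(s_0)-V_q^*(s_0)$ is the expected sum of gaps (RLH, Proposition 1). We write $reg(\pi)$ for its maximum over $q$. The minimax regret $R_\infty$ is the infimum of $reg(\pi)$ over all stochastic history-dependent policies.

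**$n$-step options.** An option is a policy that is run for a *block* of $n$ steps from an initiation state. It is *Markov* if its action distribution depends only on the initiation state, the current state and the step number within the block. Options may be history-dependent or Markov, and deterministic or stochastic, which gives four *option classes*. The implementation of RLH (their Table 1) uses the two Markov classes.

**Definition 2.** Fix an option class. The function $R_n$ is zero on $G$ and otherwise satisfies

$$R_n(s)=\min_o\max_q\ \mathbb E^{o}_q\Big[\sum_{t=0}^{n-1}\Delta_q(x_t,a_t)+R_n(x_n)\ \Big|\ x_0=s\Big]. \tag{1}$$

We call the expectation the *objective* of $o$ in sample $q$, and write $R_n=R_n(s_0)$. A *level-$n$ policy* fixes a minimising option at each state, and starts the appropriate one every $n$ steps.

Equation (1) is the recursion solved by Algorithm 1 of RLH. Under our assumptions, value iteration converges to its unique solution from any function that is zero on $G$.

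Call a length $m$ *nested* if options are history-dependent or if $m=1$. For nested $m$, any initial segment of a level-$m$ policy is itself an option of the class. The following is essentially Proposition 5 of RLH, with the hypothesis that its proof needs.

**Proposition 1.** *Every level-$n$ policy $\pi_n$ satisfies $R_\infty\le reg(\pi_n)\le R_n$. If $m$ is nested, then $R_{km}\le R_m$ for all $k\ge1$.*

Full proofs of all statements are in the appendices.

## Monotonicity in the Option Length

Our first result is a converse to Proposition 1.

**Theorem 1.** *Fix an option class and functions $f,g:\{1,2,\dots\}\to[0,\infty)$. There is a finite-horizon UMDP with level-$n$ policies $\pi_n$ such that*

$$R_n=f(n)\quad\text{and}\quad reg(\pi_n)=g(n)\qquad\text{for all }n$$

*if and only if there are $N\ge1$ and $\rho$ such that:*

1. *$g\le f$, and $f(n)=g(n)=\rho$ for all $n>N$;*
2. *$f(km)\le f(m)$ and $g(m)\ge\rho$ for all nested $m$ and all $k\ge1$.*

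*Two samples with deterministic transitions, $O(N^2)$ states and horizon $3N+1$ suffice. In that UMDP, every level-$n$ policy has regret $g(n)$ whenever $n>N$, or $f(n)<f(m)$ for all nested proper divisors $m$ of $n$.*

*Proof sketch:* The agent pays $g(m)$ to enter a track built for length $m$. Along the track it must repeatedly name the current sample, which the previous transition has just revealed. This is free except at the start of a block, where the sample may have changed. Track $m$ asks no question at multiples of $m$. At those times it instead charges $f(m)-g(m)$, at most once, if the sample has changed. The bound includes this charge, but no fixed sample incurs it. When $m$ is not nested, one question requires remembering the state at time $m$. A Markov option can do that only if it was initiated there. ∎

Three consequences hold however ties are broken.

- **True regret is arbitrary.** In every option class, any nonnegative list $g(1),\dots,g(N)$ occurs. Take $\rho=0$, and take $f$ large and strictly decreasing up to $N$. In particular, doubling $n$ can make the policy worse arbitrarily many times.
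- **The bound can oscillate.** Take $f(n)=g(n)=1+1/n$ for odd $n\le N$, and $0$ otherwise. Every even length is optimal, and every odd length up to $N$ has regret above $1$.
- **Markov options lose the divisibility guarantee.** Take $f=g=(2,0,1,1,1,\dots)$. Length $2$ has zero regret, and every longer length has regret $1$. Thus neither $R_{kn}\le R_n$ nor $R_n\to R_\infty$ extends to the implemented option classes.

## Regret for Similar Samples

We next ask how well the method does when the uncertainty is small. Call the samples of a horizon-$H$ UMDP *$\varepsilon$-similar* if

$$|C_p(s,a)-C_q(s,a)|\le\delta_C,\qquad \|T_p(s,a,\cdot)-T_q(s,a,\cdot)\|_1\le2\delta_T$$

for all $p,q,s,a$, where $\delta_C+H\delta_T\le\varepsilon$. With costs in $[0,1]$, a stationary policy that is optimal for any one sample has regret at most $2\varepsilon H$.

**Theorem 2.** *Fix an option class, let $K\ge2$, and put $\Lambda=\min\{K-1,\lceil H/n\rceil\}$. Consider horizon-$H$ UMDPs with costs in $[0,1]$ and $K$ samples that are $\varepsilon$-similar.*

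1. *Every level-$n$ policy satisfies $reg(\pi_n)\le R_n\le3\varepsilon H\Lambda$.*
2. *If $H\ge4n$ and $0<\varepsilon\le1/\Lambda$, there is such a UMDP in which every level-$n$ policy satisfies $reg(\pi_n)\ge\varepsilon H\Lambda/48$. All its samples share the same deterministic transitions.*

*Proof sketch:* For the upper bound, follow the optimal policy of sample $0$. The gaps in sample $q$ are then close to increments of $V_q^*-V_0^*$. These can be telescoped once per block or once per sample.

For the lower bound, the agent runs a knockout tournament among the samples, with one match per block. The true sample can lose only once, but the adversary can back a likely loser in every match. To avoid this fictitious loss, the agent pays a large real cost to skip the tournament. ∎

Proposition 3 of RLH bounds the overestimate for $n=1$ by an expression containing $2\delta_{V^*}H$, where $\delta_{V^*}=\max_{p,q}\|V_p^*-V_q^*\|_\infty$. The tournament shows that this term is necessary up to a constant factor when $K\ge H$.

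## Finite Convergence

With a finite horizon, stochastic history-dependent options are exact once $n\ge H$. For discounted models we consider two decision problems. The input is a discounted UMDP with rational data.

**Problem 1.** Is $R_n=R_\infty$ for some finite $n$?

**Problem 2.** Does some finite-memory policy have regret $R_\infty$?

A finite-memory policy is a finite-state controller whose actions and memory updates may be random. Every level-$n$ policy is one. Recall that $\Sigma_2^0$ consists of the properties of the form $\exists a\,\forall b\,\varphi$ with $\varphi$ decidable.

**Theorem 3.** *Problem 1, for each of the four option classes, and Problem 2 are $\Sigma^0_2$-complete. Hardness holds with five samples and $\eta=3/4$. Consequently, no function of the input that is computable with a halting oracle bounds the least exact $n$ whenever one exists.*

By contrast, the condition $R_\infty\le\theta$ for rational $\theta$ can be decided with a halting oracle (Appendix E). Finite convergence is therefore strictly harder than comparing the minimax regret with a threshold.

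The proof rests on UMDPs for which every level can be computed exactly.

**Proposition 2.** *Take a register machine that runs forever from zero registers and has one marked instruction. From it one can compute a rational five-sample UMDP with $\eta=3/4$ and the following property. There is a set $X$ of positive integers, with one element for each execution of the marked instruction, such that*

$$R_n=reg(\pi_n)=1-\frac15\sum_{t\in X,\ t\le n-2}8^{-t},\qquad R_\infty=1-\frac15\sum_{t\in X}8^{-t}$$

*for every option class, every $n$ and every level-$n$ policy $\pi_n$. If $X$ is infinite and the register contents are unbounded, no finite-memory policy has regret $R_\infty$.*

*Proof sketch:* The agent's actions spell out a run with two counters $c_1,c_2$. The probabilities of not having terminated in the five samples are proportional to $1$, $2^{\pm c_1}$ and $2^{\pm c_2}$. A claim that $c_i=0$ has total weighted cost proportional to $2^{c_i}+2^{-c_i}-2$. This vanishes for a true claim, and outweighs all later rewards for a false one. Each marked instruction earns a reward. A decoy action makes it expensive to start a second block, so level $n$ collects only the rewards that fit into its first block. ∎

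### Discussion

**Scope.** We analyse exact solutions of (1), without the optional action pruning of RLH or their cost perturbation, which our models do not need. Theorem 3 concerns exactness: in its instances, $R_n-R_\infty$ decays exponentially. The effects in Theorems 1 and 2 are large. We do not claim that five samples is the minimum in Theorem 3.

**A safeguard.** One can evaluate the policies of levels $1,\dots,n$ and the single-sample optimal policies on all samples, and keep the best. Its regret is nonincreasing in $n$, and is at most $2\varepsilon H$ in the setting of Theorem 2. No such repair gives finite convergence in general, because some instances have no optimal finite-memory policy.

## Conclusion

We have characterised the behaviour of the $n$-step method across option lengths for finite horizons, found its worst-case regret for similar samples up to a constant, and classified finite convergence for discounted models. A natural next question is which sequences of bounds occur when only the costs are uncertain, since Theorem 1 uses transitions that reveal the sample.

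## Appendix A: Proof of Proposition 1

Fix a sample $q$. Applying (1) to $k$ consecutive blocks of $\pi_n$ gives

$$R_n(s)\ge\mathbb E_q^{\pi_n}\Big[\sum_{t<kn}\Delta_q(x_t,a_t)+R_n(x_{kn})\ \Big|\ x_0=s\Big].$$

Since $R_n(\cdot)\ge0$, letting $k\to\infty$ gives $reg(\pi_n)\le R_n$. The inequality $R_\infty\le reg(\pi_n)$ holds by definition.

If $n$ is nested, these $kn$ steps form an option. The Bellman operator of level $kn$ therefore does not increase the function $R_n(\cdot)$. This operator is monotone and its iterates converge to $R_{kn}(\cdot)$, so $R_{kn}\le R_n$. ∎

## Appendix B: Proof of Theorem 1

**Necessity.** Suppose the horizon is $H$. For $n\ge H$, the first option runs until the goal. Both $R_n$ and $reg(\pi_n)$ then equal the least regret $\rho$ of an $H$-step option from $s_0$. For nested $m$, the first $H$ steps of $\pi_m$ form such an option, so $reg(\pi_m)\ge\rho$. The other conditions follow from Proposition 1.

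**Construction.** Put $M=f(1)+1$ and $h_m=f(m)-g(m)$. Since $1$ is nested, $0\le h_m\le f(m)<M$. The samples are $q\in\{0,1\}$.

There are tracks $m=0,\dots,N$. Track $0$ has $\ell_0=N$ stages. Track $m\ge1$ has $\ell_m=m(\lfloor N/m\rfloor+1)$ stages, so $N<\ell_m\le2N$ and $\ell_m\ge2m$. Stage $t$ has two states $(m,t,i)$, $i\in\{0,1\}$. To *advance* in sample $q$ is to move to $(m,t+1,q)$, or to the goal if $t=\ell_m$.

Stage $t$ is a *checkpoint* if $m\ge1$ and $m\mid t$, and a *quiz* otherwise.

- At a quiz, the agent answers $a\in\{0,1\}$, pays $2M$ if $a\ne q$ and nothing otherwise, and advances.
- At a checkpoint $(m,t,i)$ there are two actions. *Pass* advances for free if $q=i$, and otherwise costs $h_m$ and moves to the goal. *Divert* moves to $(0,1,q)$ for free.
- At $s_0$, the action *enter $m$* moves to $(m,1,q)$. It costs $g(m)$ if $m\ge1$, and $\rho$ if $m=0$. There are also two *guess* actions, which cost the same as quiz answers and move to the goal.

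If $m\ge 1$ is not nested, then $m\ge2$, and we make two changes to track $m$. Stage $m$ becomes a *filter*: its only action advances if $q=i$ and moves to the goal otherwise, at no cost in either case. Also, the two quiz states of stage $m+1$ are merged into one.

The size and horizon are as claimed. In each sample, every state has an action of cost zero. Hence $V_q^*=0$, and gaps equal costs. A track entered from $s_0$ reaches stage $t$ at time $t$.

**Three lower bounds.**

(a) At a quiz state $s$, $R_n(s)\ge M$ for all $n$. The first answer costs $M$ on average over the two samples.

(b) At a checkpoint $(m,t,i)$, $R_n(m,t,i)\ge h_m$ for $n\le N$. In sample $1-i$, passing costs $h_m$. Diverting at any step of a block leaves the agent at a quiz of track $0$ when the block ends, which contributes at least $M>h_m$.

(c) At a filter, $R_m(m,m,i)\ge h_m$. In sample $i$ the block ends at the checkpoint $(m,2m,i)$, so (b) applies.

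**Lower bound on $R_n$.** Fix an option at $s_0$. Condition on its first action, and let $A$ be its objective averaged over the two samples. A guess has $A=M$. For *enter $m$*, the cases are as follows.

- *$m\ge 1$ is not nested.* If $n<m$ or $n=m+1$, the block ends at a quiz, so $A\ge M$. If $n\ge m+2$, both samples surely reach the merged quiz within the block. The option is Markov, so its answer there has the same distribution in both samples, and $A\ge M$. If $n=m$, then (c) gives $A\ge g(m)+h_m=f(n)$.
- *$m$ is nested or zero, and $n\le N$.* The block ends at stage $n$ of track $m$, or at a quiz of track $0$. If $m=0$ or $m\nmid n$, then $A\ge M$. Otherwise, (a) and (b) give $A\ge g(m)+h_m=f(m)\ge f(n)$.
- *$m$ is nested or zero, and $n>N$.* The entry cost gives $A\ge\rho=f(n)$.

A maximum over samples is at least their average. Hence $R_n\ge f(n)$, also for stochastic options.

**Upper bound on $R_n$.** For $n>N$, enter track $0$ and answer $i$ at each state $(0,t,i)$. This finishes within one block at cost $\rho$.

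For $n\le N$, enter track $n$, answer $i$ at each quiz $(n,t,i)$, and always pass. If there is a merged quiz, it lies in the block initiated at a state $(n,n,i)$, and we answer that $i$. These options are deterministic and Markov.

Consider the block from $(n,jn,i)$. In sample $1-i$ it reaches the goal at cost at most $h_n$. In sample $i$ it costs nothing and reaches $(n,(j+1)n,i)$ or the goal. Backward induction, together with (b) and (c), gives

$$R_n(n,jn,i)=h_n\qquad\text{for all }j\ge1\text{ with }jn\le\ell_n. \tag{2}$$

The first block therefore has objective $g(n)+h_n=f(n)$ in both samples. Hence $R_n=f(n)$.

**True regret.** An optimal option at $s_0$ gives positive probability only to first actions with $A=f(n)$. For $n>N$, each such action costs at least $\rho$. Thus $\rho\le reg(\pi_n)\le R_n=\rho$.

For $n\le N$, some optimal option surely enters track $n$. Under the strict inequalities in the theorem, all of them do. Take any level-$n$ policy that begins in this way.

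By (2), its first block has no quiz cost in either sample. At a checkpoint $(n,jn,i)$ it never diverts, since its objective in sample $1-i$ would then exceed $h_n$. If $jn<\ell_n$, the block from $(n,jn,i)$ in sample $i$ ends at a state of value $h_n$, so by (2) it incurs no cost. The final pass is also free in sample $i$.

In a fixed sample $q$, every block after the first starts with $i=q$. The total cost, and hence the regret, is therefore $g(n)$. ∎

## Appendix C: Proof of Theorem 2

**Upper bound.** Write $T_qV$ for $\sum_{s'}T_q(s,a,s')V(s')$. All value functions lie in $[0,H]$, so $|(T_p-T_q)V|\le H\delta_T$ for each of them. Backward induction gives $\|V_p^*-V_q^*\|_\infty\le\varepsilon H$, and the same bound for the values of any stationary policy. This proves the bound $2\varepsilon H$ for single-sample planning.

Let $\pi$ be deterministic, stationary and optimal at all states in sample $0$. Put $W_q=V_q^*-V_0^*$. For $a=\pi(s)$ we have $\Delta_0(s,a)=0$. Hence, for any $p$ and $q$,

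$$\begin{aligned}\Delta_q(s,a)&=(C_q-C_0)(s,a)+(T_q-T_p)V_q^*+(T_p-T_0)V_0^*+T_pW_q-W_q(s)\\&\le2\varepsilon+T_pW_q-W_q(s).\end{aligned}\tag{3}$$

If $p=q$, the term $2\varepsilon$ can be replaced by $\varepsilon$.

The policy $\pi$ supplies an option in every class. Fixing this option in (1) shows that $R_n\le\mathbb E\sum_t\Delta_{q_t}(x_t,a_t)$. Here $q_t$ is the sample chosen by a best-responding adversary, and is constant on each block.

First, use (3) with $p=q=q_t$ and telescope within each block. This gives

$$R_n\le\varepsilon H+2\varepsilon H\lceil H/n\rceil\le3\varepsilon H\lceil H/n\rceil.$$

Second, fix $q$, use (3) with $p=q_t$, and telescope over the whole run. Since $W_q=0$ on $G$, we obtain $\mathbb E\sum_t\Delta_q(x_t,a_t)\le3\varepsilon H$. Gaps are nonnegative and $\Delta_0=0$ along the run, so $\Delta_{q_t}\le\sum_{q\ne0}\Delta_q$. Hence $R_n\le3\varepsilon H(K-1)$.

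**Lower bound.** Put

$$h=\lfloor H/2\rfloor,\qquad D=\varepsilon(H-h),\qquad b=\lfloor H/(2n)\rfloor,\qquad L=\min\{K-1,b-1\}.$$

Since $b\ge2$, we have $\lceil H/n\rceil\le2b+2\le6(b-1)$. Thus $\Lambda/6\le L\le\Lambda$. Also $Ln<h$ and $D\ge\varepsilon H/2$.

At $s_0$ there are two actions. *Exit* begins a path of $H$ steps with no further choices, each costing $LD/(4H)\le1$ in every sample. *Play* moves for free to $(1,0)$.

A state $(t,j)$ records the time and the current title holder. For $1\le r\le L$, the agent at $(rn,j)$ chooses between $(rn+1,j)$ and $(rn+1,r)$. Every other state $(t,j)$ moves to $(t+1,j)$, and the states $(H,j)$ are goals. We keep only reachable states, so $j<r$ at match $r$.

In sample $q$, the step from $(t,j)$ costs $\varepsilon$ if $t\ge h$ and $q\ne j$, and nothing otherwise. The samples are $\varepsilon$-similar. Playing costs $0$ if the true sample wins the tournament, and $D$ otherwise.

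At $(rn,j)$, both $V_j^*$ and $V_r^*$ are zero. Keeping $j$ has gap $D$ in sample $r$, and choosing $r$ has gap $D$ in sample $j$. One of these choices has probability at least $1/2$, so

$$R_n(rn,j)\ge D/2+\min_{j'}R_n((r+1)n,j').$$

It follows that $R_n(n,0)\ge LD/2$.

Thus *play* has objective at least $LD/2$ in every sample. *Exit* has objective $LD/4-V_q^*(s_0)\le LD/4$. Every level-$n$ policy therefore exits with probability one. Since $V_0^*(s_0)=0$, its regret is $LD/4\ge\varepsilon H\Lambda/48$. ∎

For the remark after the theorem, take $n=1$ and $K\ge H$. Then $\delta_{V^*}=D$ and $L=\lfloor H/2\rfloor-1$. A stationary policy that plays has true regret at most $D$, but has value at least $LD/2$ against the switching adversary. The overestimate is at least $(H-7)\delta_{V^*}/4$.

## Appendix D: Proof of Proposition 2

**From the machine to a graph.** An instruction either increments a register, or tests a register, decrements it if it is positive, and branches on the outcome. Assign a distinct prime to each register. Encode the contents by the product $y$ of the corresponding prime powers.

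We build a finite directed graph with initial vertex $v_0$. Each edge $e$ adds a vector $d(e)\in\{-1,0,1\}^2$ to two integer counters, which start at zero. An edge is *plain*, a *test* of counter $1$ or $2$, or a *signal*. Tests and signals have $d(e)=0$. A test is *true* if its counter is zero when it is traversed, and a path from $v_0$ is *valid* if all its tests are true. Larger displacements below abbreviate paths of plain edges through new vertices.

Each instruction has a vertex. An edge of displacement $(1,0)$ leads from $v_0$ to the first instruction. A *branch* with parameters $(r,a,b)$ leaves an instruction vertex and consists of:

1. a move by $(-r,r)$;
2. a loop of displacement $(-a,b)$, which may be taken any number of times, followed by a test of counter $1$;
3. a loop of displacement $(1,-1)$, followed by a test of counter $2$;
4. an edge of displacement zero to the next instruction, which is a signal if the current instruction is marked, and plain otherwise.

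For a register with prime $p$, an increment has the single branch $(0,1,p)$. A conditional decrement has the branch $(0,p,1)$ to its nonzero successor, and branches $(r,p,p)$ for $1\le r<p$ to its zero successor.

Suppose an instruction is entered with counters $(y,0)$. After $k$ turns of the first loop, the counters are $(y-r-ak,\ r+bk)$. Exactly one choice of branch and $k$ makes the first test true. It gives the correct successor and the correct new code $y'=r+bk\in\{py,\ y/p,\ y\}$. The second test is true only after exactly $y'$ turns of the second loop, which leaves counters $(y',0)$.

The run of the machine therefore defines an infinite valid path $P$, and

> $(*)$ every valid path that ends with a signal is a prefix of $P$.

Let $X$ be the set of positions of signals on $P$, counting edges from $1$. If the registers are unbounded, so are the distances between consecutive instruction vertices on $P$. In that case $P$ is not eventually periodic.

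**From the graph to a UMDP.** List the five *roles* $(0,0),(\pm1,0),(0,\pm1)$ as $u^0,\dots,u^4$. The states are $s_0$, a goal, and pairs $(j,v)$ with $j\in\mathbb Z_5$ and $v$ a vertex. In copy $j$, sample $q$ plays the role $u=u^{(q+j)\bmod5}$. Each sample thus plays each role in exactly one copy.

At $s_0$ there are two free actions. *Stop* moves to the goal. *Start* moves to each $(j,v_0)$ with probability $1/40$, and otherwise to the goal.

At $(j,v)$ the agent may choose *stop*, *decoy*, or an edge $e$ from $v$ to some $v'$. The first two move to the goal. The edge moves to $(j,v')$ with probability $2^{\langle u,d(e)\rangle}/8\le1/4$, and otherwise to the goal. The costs are:

| Action | Role $u=0$ | Role $u\ne0$ |
|---|---|---|
| plain edge, stop | $0$ | $0$ |
| test of counter $i$ | $-2$ | $\lvert u_i\rvert$ |
| signal | $-1$ | $0$ |
| decoy | $-40$ | $40$ |

Negative costs are inessential. Charging an extra $60$ on entering the goal makes all expected costs positive and changes no gap.

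At each $(j,v)$, the optimal value is $-40$ in role $0$, because an edge followed by that value costs at least $-2-5$. It is $0$ in the other roles. Hence $V_q^*(s_0)=-1$ for all $q$.

The decoy has gap $40$ in the nonzero roles. Every other action has gap at least $33$ in role $0$. One of these two kinds of action has probability at least $1/2$, so

$$R_n(j,v)\ge16\qquad\text{for all }n,j,v. \tag{4}$$

By telescoping, the objective of an option at $s_0$ in sample $q$ is

$$1+\mathbb E_q\Big[\sum_{t<n}C_q(x_t,a_t)+V_q^*(x_n)+R_n(x_n)\Big]. \tag{5}$$

We also allow $n=\infty$, omitting the two terminal terms. Then (5) is the regret of an arbitrary policy in sample $q$.

**Plans.** A *plan* lists actions for steps $1,2,\dots$ inside one copy. It is a path from $v_0$ followed by stop or decoy at a step $t<n$, or else it is an *unfinished* path of $n-1$ edges. For $n=\infty$, unfinished plans are infinite.

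Until the goal is reached, the history inside a copy is determined by the agent's actions. Conditional on starting and entering copy $j$, an option therefore induces a distribution over plans that does not depend on the sample.

Fix a plan, and let $c(t)$ be its counters before step $t$. After *start*, the probability of being in that copy at time $t$ in role $u$ is $w_u(t)/5$, where

$$w_u(t)=8^{-t}\,2^{\langle u,c(t)\rangle}\le4^{-t}.$$

Let $J$ be the sum, over the five roles, of the plan's costs and terminal terms weighted by $w_u(t)$. If the option starts with probability $\alpha$, the average of (5) over the samples is

$$1+\frac{\alpha}{25}\sum_{j\in\mathbb Z_5}\mathbb E\,[J\text{ in copy }j]. \tag{6}$$

Since $\sum_u2^{\langle u,c\rangle}\ge5$ for every $c$, the contributions to $J$ are as follows.

- A plain edge or stop contributes $0$, and a decoy contributes a positive amount.
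- A signal at step $t$ contributes $-8^{-t}$.
- A test of counter $i$ at step $t$ contributes $8^{-t}(2^{c_i(t)}+2^{-c_i(t)}-2)$. This is $0$ if the test is true, and at least $8^{-t}/2$ otherwise.
- For finite $n$, the terminal terms of an unfinished plan contribute at least $8^{-n}(-40+5\cdot16)=40\cdot8^{-n}$, by (4).

Put $\beta_n=\sum_{t\in X,\,t\le n-2}8^{-t}$. We claim that **every plan has $J\ge-\beta_n$, strictly if it contains a false test or is finite and unfinished.**

Suppose the first false test is at step $t$. By $(*)$, earlier signals occur at positions in $X$, and these are at most $n-2$. They contribute at least $-\beta_n$. Everything from step $t$ onwards contributes at least $8^{-t}(1/2-1/7)>0$.

Suppose instead that there is no false test. Again by $(*)$, the signals up to step $n-2$ contribute at least $-\beta_n$. For finite $n$, the only other possible negative term is a signal at step $n-1$, worth $-8\cdot8^{-n}$. It can occur only in an unfinished plan, whose terminal terms outweigh it. This proves the claim.

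**The values.** By (6), $R_n\ge1-\beta_n/5$ for all $n\le\infty$.

For $2\le n<\infty$, consider the option that starts, follows $P$ for $n-2$ edges, and stops. It is deterministic and Markov, and has $J=-\beta_n$ in each copy. Each sample plays each role once, so its objective is $1-\beta_n/5$ in every sample. For $n=\infty$, follow $P$ forever. For $n=1$, stop at $s_0$. The lower bound is attained in each case.

For finite $n$, the strict part of the claim shows that an optimal option uses no unfinished plan. It therefore reaches the goal within one block, and $reg(\pi_n)=R_n$.

**Memory.** Suppose $X$ is infinite and $reg(\pi)=R_\infty$. By (6), $\alpha=1$, and $J=-\beta_\infty$ almost surely in each copy. Such a plan is valid and has a signal at every position in $X$. By $(*)$, it is $P$.

Suppose also that $\pi$ has finite memory. Fix a sample and a copy, and let $Z_t$ be the set of pairs of vertex and memory state that have positive probability at time $t\ge1$. The set $Z_t$ determines $Z_{t+1}$. It also determines the unique action that has positive probability at step $t$, which is the $t$-th edge of $P$. There are finitely many such sets, so $P$ is eventually periodic. This is impossible if the registers are unbounded. ∎

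## Appendix E: Proof of Theorem 3

**Hardness.** The set of indices of finite computably enumerable sets is $\Sigma_2^0$-complete under many-one reductions (Soare 1987). Register machines effectively simulate Turing machines (Minsky 1967).

Given an index, construct a register machine that runs the enumeration forever. It increments a spare register in every round, and executes its marked instruction once for each new element. Apply Proposition 2.

If the enumerated set is finite, so is $X$. Then $R_n=reg(\pi_n)=R_\infty$ for all large $n$, and both problems have the answer yes. If the set is infinite, then $R_n>R_\infty$ for every $n$, and no finite-memory policy is optimal. Both problems then have the answer no.

**Membership.** Let $F_m$ be the least regret of a controller with $m$ memory states. It is attained, since discounting makes regret continuous on the compact set of controller parameters.

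The numbers $F_m$ and $R_\infty$ can be computed to any accuracy, uniformly in the input and $m$. Indeed, the gaps are computable rationals, and truncating their sum after $T$ steps changes it by at most $(1-\eta)^T\max\Delta/\eta$. The truncated problem minimises a maximum of finitely many polynomials over a finite product of simplices, so a fine enough grid approximates its value.

The same holds for $R_n$. Its Bellman operator is a contraction with factor at most $1-\eta$, and each backup is a finite minimisation or a problem of the form just described.

For such numbers $a$ and $b$, let $a_k$ and $b_k$ be computed approximations with error at most $2^{-k}$. Then $a\le b$ if and only if $a_k\le b_k+2^{1-k}$ for all $k$. Problems 1 and 2 are equivalent to $\exists n\,(R_n\le R_\infty)$ and $\exists m\,(F_m\le R_\infty)$, so both lie in $\Sigma_2^0$.

**The least exact length.** By the equivalence above, a halting oracle decides each comparison $a\le b$. If it could also compute a bound on the least exact $n$, it would decide Problem 1 by checking finitely many lengths. No $\Sigma_2^0$-complete set is decidable with a halting oracle, so no such bound exists. ∎
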